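\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\usepackage{algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{^{\mathrm T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tv}{D_{\rm tv}}

\title{A Two-Sample Conditional Distribution Test Beyond the Product Rate Using Repeated Fits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The weighted rank-sum test of Hu and Lei compares the conditional distribution of a response in two populations. Its normal limit relies on a very accurate estimate of the covariate density ratio. De-biased versions instead need two consistent estimates whose errors satisfy $\eps_1\eps_2=o(n^{-1/2})$. We weaken this requirement for arbitrary learning algorithms. Suppose that learner $k$ has error $\eps_k$ and bias $b_k\le\eps_k$, and is fitted on a number of disjoint blocks of order $K_k$. We construct a weighted rank-sum statistic whose standard normal null limit needs the rate condition
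\[
\Big(b_1+\frac{\eps_1}{K_1}\Big)\Big(b_2+\frac{\eps_2}{K_2}\Big)+\frac{\eps_1\eps_2}{\sqrt{K_1K_2(K_1+K_2)}}=o(n^{-1/2}).
\]
The test retains power at the scale $n^{-1/2}$. Neither learner has to be consistent, and no moment condition is placed on the density ratio. A lower bound shows that the condition is optimal, up to logarithmic factors, among all tests that refit the learners on subsets of the data. For example, two learners with errors of constant order and bias $m^{-\beta}$ at training size $m$ suffice if $\beta>(\sqrt3-1)/2$, and this threshold cannot be lowered.
\end{abstract}

\section{Introduction}

Consider independent samples
\[
\{(X_{1i},Y_{1i})\}_{i=1}^{n_1}\stackrel{iid}{\sim}P_1,\qquad \{(X_{2j},Y_{2j})\}_{j=1}^{n_2}\stackrel{iid}{\sim}P_2
\]
of a covariate $X$ and a response $Y$, taking values in general spaces. The covariate may be distributed differently in the two populations. The question is whether the response depends on it in the same way:
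\begin{equation}\label{eq:hyp}
H_0:\ P_1(\cdot|x)=P_2(\cdot|x)\ \text{ for almost every }x,\qquad H_1:\ H_0\text{ fails}.
\end{equation}
Two applications show why the accuracy demanded of a fitted model matters.

\paragraph{Example 1: Checking covariate shift.}
Reweighting training data by the covariate density ratio is justified under $H_0$ \citep{Shimodaira}. The ratio is usually learned by a classifier. If it is learned poorly, a test may mistake the remaining covariate imbalance for a change in the response.

\paragraph{Example 2: Invariance across environments.}
Invariant causal prediction tests $H_0$ for many candidate sets of covariates \citep{PBM}. It is convenient to use a general-purpose learner for all of them. Such a learner may be nearly right on average and still vary a great deal between training sets.

\medskip
\citet{HL} proposed a test of \eqref{eq:hyp} that averages weighted conformal $p$-values. Their main theorem gives a standard normal null limit and consistency. It assumes a square-integrable density ratio, a consistent estimate of it, and a bias condition. Unless cancellation occurs, the last of these calls for an estimation error of order $o(n^{-1/2})$, where $n$ is the size of the ranking sample. \citet{CL} added a regression adjustment and reduced the requirement to the \emph{product rate} $\eps_1\eps_2=o(n^{-1/2})$ for two consistent estimates. The same condition underlies the conditional independence test of \citet{SP}. For closely related estimation problems, the product rate is optimal when only the two errors are known \citep{BKW,JS}.

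The product rate treats the systematic and random parts of an error alike. We determine how much cheaper the random part is when nothing is known about its structure. The resulting test has three properties.

First, both conclusions of the theorem of Hu and Lei hold for it under a rate condition that is weaker than the product rate (Theorem~\ref{thm:main}). With $K$ fits of each learner, the product of the random errors is divided by $K^{3/2}$. Averaging the fits would divide it only by $K$.

Second, the learners are arbitrary. We assume no smoothness, linearity, stability or consistency. The test has power at the scale $n^{-1/2}$. When both biases vanish, its local power is that of an oracle that knows both nuisance functions and uses the same score and ranking sample (Proposition~\ref{pro:local}).

Third, the rate condition is essentially necessary. No other way of refitting the learners on subsets of the data, however many refits it uses, can improve on it by more than a logarithmic factor (Theorem~\ref{thm:lower}).

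\paragraph{Related work in conditional testing and bias correction.}
Other tests of \eqref{eq:hyp} use weighted classifiers and kernels \citep{LCK}, localized conformal $p$-values \citep{Wu}, weighted permutations \citep{BB}, or generative models \citep{Gao,ZZ}. We borrow the reduction to a labelled iid sample from \citet{LCK}. We also use the residual covariance of \citet{SP}, with a learned score as in \citet{LKSS}. These known devices are what remove the moment condition.

The closest work on the rate condition is double cross-fitting \citep{NR,MBKW}. There the two learners are trained on separate data, so that the expected remainder depends only on their biases. The random remainder is then controlled through the covariance of the fitted values, which is small for series estimators and local smoothers. Our results need no such control. \citet{Gu} posed a related question about the approximation and stochastic errors of function classes.

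Our correction has the form of a second-order influence function \citep{Robins}, with a basis made from differences of fits. It is related to subsample averaging \citep{BY} and stacking \citep{Breiman}. Its gain over averaging resembles that of control functionals in Monte Carlo integration \citep{OGC}. The leave-one-out argument for Lemma~\ref{lem:ridge} is familiar from ridge regression \citep{MR}.

\section{Background}

\subsection{Problem formulation}
As in \citet{HL}, the two covariate distributions are mutually absolutely continuous, and so are the two conditional distributions. Write
\[
g(x)=\frac{dP_{2,X}}{dP_{1,X}}(x),\qquad v(x,y)=\frac{dP_1(\cdot|x)}{dP_2(\cdot|x)}(y).
\]
Let $P$ be the law of $(X,Y,L)$, where $L$ is a fair coin, $(X,Y)\sim P_1$ if $L=1$, and $(X,Y)\sim P_2$ if $L=0$. One obtains iid draws from $P$ by tossing coins and taking the next unused observation from the indicated sample. To produce $N$ draws with probability tending to one, it is enough to have $N/2+N^{2/3}$ observations in each sample.

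We write $\|\cdot\|$ for the norm of $L^2(P_X)$, $|\cdot|$ for the Euclidean norm, and $\circ$ for the entrywise product of vectors. Total variation distance is denoted by $\tv$.

\subsection{The weighted rank-sum test}\label{sec:HL}
Hu and Lei fit $\hat g$ and $\hat v$ on one part of the data. On the other part, whose size is of order $n$, they form the indicators $\hat D_{ij}$ of $\hat v(X_{1i},Y_{1i})<\hat v(X_{2j},Y_{2j})$, with ties broken at random. Their statistic compares the $\hat g(X_{1i})$-weighted average of these indicators with $1/2$. Under $H_0$, the hypotheses of their Theorem~1 read
\begin{equation}\label{eq:HL}
\begin{gathered}
g\in L^2(P_{1,X}),\qquad \|\hat g-g\|_{L^2(P_{1,X})}=o_P(1),\\
\E\big[(\hat g-g)(X_{11})(\hat D_{11}-\tfrac12)\,\big|\,\hat g,\hat v\big]=o_P(n^{-1/2}).
\end{gathered}
\end{equation}
The statistic then converges to $N(0,1)$. Under $H_1$ it diverges, provided the estimation errors leave a constant part of the signal intact. The adjustment of \citet{CL} replaces the last quantity in \eqref{eq:HL} by an inner product of two estimation errors.

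\section{A rank-sum test based on repeated fits}

\subsection{A bounded form of the weighted rank sum}
Fix a score $h(x,y)\in[0,1]$. For $k=1,2$ define
\[
R_1=L,\qquad R_2=h(X,Y),\qquad \mu_k(x)=\E(R_k|X=x),\qquad \xi_k=R_k-\mu_k(X).
\]
Thus $\mu_1=1/(1+g)$ is the target of a probabilistic classifier. Put
\[
\kappa(x)=\E(\xi_1\xi_2|X=x),\qquad \theta=\E\kappa(X)=\E\{\xi_1h(X,Y)\}.
\]
For any bounded functions $\bar\mu_1,\bar\mu_2$,
\begin{equation}\label{eq:dr}
\E\{R_1-\bar\mu_1(X)\}\{R_2-\bar\mu_2(X)\}=\theta+\E\{(\bar\mu_1-\mu_1)(X)(\bar\mu_2-\mu_2)(X)\}.
\end{equation}
Two tasks remain. We must choose $h$ so that $\theta$ distinguishes the hypotheses, and we must make the last term of \eqref{eq:dr} negligible.

\subsection{A rank score that separates the hypotheses}
For a fixed function $\hat v$, let $S(t)=P_2(\hat v<t)+\frac12P_2(\hat v=t)$. Measure its error by
\[
{\rm err}(\hat v)=\E_{P_2}\big[|v-1|\,\mathbf 1\{(\hat v-1)(v-1)\le0\}\big].
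\]
This tends to zero whenever $\hat v\to v$ in $P_2$-probability, because $|v-1|$ is integrable.

\begin{lemma}\label{lem:sep}
(a) For every score, $|\kappa(x)|\le\frac14\tv\{P_1(\cdot|x),P_2(\cdot|x)\}$. In particular, $\kappa=0$ and $\theta=0$ under $H_0$.

(b) Under $H_1$ there is $r_0>0$, depending only on $(P_1,P_2)$, such that ${\rm err}(\hat v)\le r_0$ implies $\theta\ge r_0/2$ for the score $h=S(\hat v)$.
\end{lemma}

We use $h=\hat S(\hat v)$, where $\hat S$ is the empirical version of $S$ on a separate reference sample from $P_2$. Thus $h$ is a normalized mid-rank.

\subsection{Learning the directions in which the fits fluctuate}
Suppose that $\bar\mu_1$ and $\bar\mu_2$ are averages of $K$ independent unbiased fits, with errors $\eps_1$ and $\eps_2$. If both learners fluctuate along one common direction, the last term of \eqref{eq:dr} has order $\eps_1\eps_2/K$. But that direction is revealed by the difference of two fits, so it can be regressed out. If the fluctuations are spread evenly over more than $K$ directions, they cannot all be found. In that case the two errors are nearly orthogonal, which gains a factor $K^{-1/2}$. The next lemma covers these cases and everything between them.

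\begin{lemma}\label{lem:ridge}
Let $\phi_1,\dots,\phi_{K+1}$ be iid vectors in the unit ball of $\R^n$, and let $B\succeq I$ be a fixed symmetric matrix. Put $M=(B+\sum_{j\le K}\phi_j\phi_j\T)^{-1}$. For every fixed $x\in\R^n$,
\[
\E(x\T M\phi_{K+1})^2\le\frac{|x|^2}{K+1}.
\]
\end{lemma}

So $M$ makes a fresh fluctuation small in every fixed direction. It cannot enlarge a bias, since $0\preceq M\preceq I$.

\subsection{The test algorithm}
Let $\mathcal A_k$ be a learner that maps a training sample of pairs $(X,R_k)$ to a function of $x$ with values in $[0,1]$. It may be randomized, with a fresh seed at each call. Algorithm~\ref{alg} gives the full procedure.

\begin{algorithm}[ht]
\caption{Weighted rank-sum test with repeated fits}\label{alg}
\begin{algorithmic}
\REQUIRE Learners $\mathcal A_1,\mathcal A_2$; positive integers $n,K_1,K_2,m_1,m_2$; a constant $\sigma_0>0$; level $\alpha$
\STATE Use part of the data to construct $h=\hat S(\hat v)$, and convert the rest to iid draws from $P$
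\STATE Set aside a ranking block $(X_i,Y_i,L_i)_{i=1}^n$
\FOR{$k=1,2$}
\STATE Apply $\mathcal A_k$ to $3K_k$ new disjoint blocks of size $m_k$, giving $\hat\mu_{k,1},\dots,\hat\mu_{k,3K_k}$
\STATE $\bar\mu_k=K_k^{-1}\sum_{j\le K_k}\hat\mu_{k,j}$ and $r_k=\big(R_{ki}-\bar\mu_k(X_i)\big)_{i\le n}$
\STATE $d_{kj}=\big(\hat\mu_{k,K_k+j}(X_i)-\hat\mu_{k,2K_k+j}(X_i)\big)_{i\le n}$ for $j\le K_k$
\STATE $\phi_{kj}=d_{kj}/\max(|d_{kj}|,K_k^{3/4})$ for $j\le K_k$
\ENDFOR
\STATE $M=(I+\sum_{k,j}\phi_{kj}\phi_{kj}\T)^{-1}$, $\ \Pi=I-M$, $\ \hat\theta=r_1\T Mr_2/n$
\STATE $\hat W=r_1\circ r_2-r_1\circ\Pi r_2-r_2\circ\Pi r_1$, $\ \hat\sigma^2=|\hat W|^2/n$, $\ \hat\sigma_+=\max(\hat\sigma,\sigma_0)$
\STATE $\hat T=\{\sqrt n\,\hat\theta+(\hat\sigma_+^2-\hat\sigma^2)^{1/2}\zeta\}/\hat\sigma_+$, with an independent $\zeta\sim N(0,1)$
\STATE Reject when $\hat T$ exceeds the $1-\alpha$ quantile of $N(0,1)$
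\end{algorithmic}
\end{algorithm}

The estimate $\hat\theta$ is a sum of regression-adjusted ranks with weights $Mr_1/n$. Computing it takes one ridge regression on $K_1+K_2$ features. The variable $\zeta$ enters only if $\hat\sigma<\sigma_0$. Its purpose is to avoid a nondegeneracy assumption on the score.

\paragraph{Using classifiers only.}
Hu and Lei use no regression learner. Their setting corresponds to letting $\mathcal A_2$ return the constant $1/2$.

\section{Asymptotic properties}

All limits are taken as $n\to\infty$. The integers $K_k$ and $m_k$ may depend on $n$, while $\sigma_0$ is fixed. The main case is $K_km_k\le n$, in which the repeated fits use $O(n)$ observations.

\subsection{Fixed populations}
Let $\hat\mu_k$ be the output of $\mathcal A_k$ on one block of size $m_k$. The first assumption names its error and its bias.

\begin{assumption}\label{as:acc}
For $k=1,2$ there are numbers $\eps_k\in(0,1]$ and $b_k\in[0,\eps_k]$, and an event $E_k$ determined by the block and the seed, such that $\PP(E_k^c)=o(1/K_k)$ and
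\[
\|\hat\mu_k-\mu_k\|\le\eps_k\ \text{ on }E_k,\qquad \|\E(\hat\mu_k|E_k)-\mu_k\|\le b_k.
\]
\end{assumption}

These statements are conditional on the score. They are required, with common nonrandom bounds, for all $h$ in a set whose probability tends to one. By Jensen's inequality, $b_k=\eps_k$ is always an admissible choice. Define
\begin{equation}\label{eq:rho}
\rho=\Big(b_1+\frac{\eps_1}{K_1}\Big)\Big(b_2+\frac{\eps_2}{K_2}\Big)+\frac{\eps_1\eps_2}{\sqrt{K_1K_2(K_1+K_2)}}.
\end{equation}

\begin{assumption}\label{as:rate}
(a) $K_1+K_2=o(\sqrt n)$ and $(\eps_1+\eps_2)/\min(K_1,K_2)^{1/4}\to0$.

(b) $\rho=o(n^{-1/2})$.
\end{assumption}

The second condition in (a) is automatic if $K_1,K_2\to\infty$, however slowly.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:acc} and~\ref{as:rate} hold. Under $H_0$, the statistic $\hat T$ of Algorithm~\ref{alg} converges in distribution to $N(0,1)$.

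Under $H_1$, suppose also that the size of the reference sample diverges and that $\PP\{{\rm err}(\hat v)\le r_0\}\to1$, with $r_0$ from Lemma~\ref{lem:sep}. Then $\hat T\to\infty$ in probability. For this conclusion, Assumption~\ref{as:rate}(b) may be relaxed to $\rho\to0$.
\end{theorem}

Three cases relate Assumption~\ref{as:rate} to earlier conditions.
\begin{enumerate}
\item Take $K_1=K_2=1$ and $b_k=\eps_k$. The assumption then says that both learners are consistent and $\eps_1\eps_2=o(n^{-1/2})$. This is the condition of \citet{CL}, in our parametrization.
\item Take $K_1=K_2=K\to\infty$. Then
\[
\rho\asymp b_1b_2+\frac{b_1\eps_2+b_2\eps_1}{K}+\frac{\eps_1\eps_2}{K^{3/2}}.
\]
Only the product of the biases is left undivided, and $\eps_1=\eps_2=1$ is allowed. A larger $K$ forces smaller training blocks. Section~\ref{sec:ex} works out this trade-off.
\item With classifiers only, take $b_2=\eps_2=1$ and $K_2=K_1\to\infty$. Part (b) becomes $b_1+\eps_1/K_1=o(n^{-1/2})$. Nothing is assumed about the law of $Y$ given $X$. The sufficient norm condition given by Hu and Lei asks for the entire error to be $o_P(n^{-1/2})$.
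\end{enumerate}

The last condition in \eqref{eq:HL} can also hold through cancellation, and we do not claim to cover all such cases. Like Hu and Lei, we need only constant accuracy of $\hat v$ for consistency, but we measure that accuracy differently.

\begin{remark}\label{rem:dc}
The benefit of double cross-fitting is retained. Let $\Sigma_k$ be the covariance matrix of $(\hat\mu_k(X_i))_{i\le n}$ given the score, the ranking covariates and $E_k$. If $\|\Sigma_k\|_{\rm op}=O_P(K_k)$ and $b_k\to0$ for both $k$, then $\rho$ may be replaced by $b_1b_2$ in Theorem~\ref{thm:main}. See the end of the proof of Lemma~\ref{lem:exp}.
\end{remark}

\subsection{Local alternatives}
Now let $(P_1,P_2)$ change with $n$. Here $\theta$ and $\xi_2$ refer to the fitted score.

\begin{proposition}\label{pro:local}
Let Assumptions~\ref{as:acc} and~\ref{as:rate}(a) hold.

(a) We have $\hat\theta-\theta=O_P(n^{-1/2}+\rho)$. Moreover, $\hat T\to\infty$ in probability whenever $\theta/(n^{-1/2}+\rho)\to\infty$ in probability.

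(b) Suppose also that Assumption~\ref{as:rate}(b) holds and $\E\,\tv\{P_1(\cdot|X),P_2(\cdot|X)\}\to0$. Then
\[
\hat T=\frac{\sqrt n\,\theta}{\hat\sigma_+}+Z_n,\qquad Z_n\rightsquigarrow N(0,1).
\]
If in addition $b_1,b_2\to0$, then $\hat\sigma^2=\E(\xi_1^2\xi_2^2\,|\,h)+o_P(1)$.
\end{proposition}

The last expression is the asymptotic variance of the oracle statistic $n^{-1/2}\sum_i\xi_{1i}\xi_{2i}$. So the noise in the learners costs no local power, provided $\sigma_0^2$ lies below that variance. Since the proposition applies to arbitrary sequences, the null limit is uniform over all populations and learners that satisfy the assumptions with common bounds.

\subsection{A matching lower bound}\label{sec:lower}
Algorithm~\ref{alg} uses disjoint blocks of one size for each learner. One might hope to gain from overlapping blocks, several sizes, or adaptive refitting. We show that none of these helps in the worst case.

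Let $\mathcal X=[-1,1]\times[0,1]$, $\mathcal Y=\{0,1\}$ and $h(x,y)=y$. A \emph{specification} gives each learner a nonempty set of at most $J$ training sizes $m\le n$, together with numbers
\[
1/n\le b_k(m)\le\eps_k(m)\le\bar\eps\le1.
\]
An \emph{instance} consists of $(P_1,P_2)$ and two deterministic learners with the following properties at each of their sizes. The bound $\|\hat\mu_k-\mu_k\|\le\eps_k(m)$ holds for every input, and $\|\E\hat\mu_k-\mu_k\|\le b_k(m)$ holds for $m$ iid draws from $P$.

A \emph{black-box test} knows the specification and sees two samples with $n_1+n_2\le n$. It may apply the learners to any tuples of its observations of the permitted lengths, adaptively and as often as it likes. It sees each fitted function in full, and has no other knowledge of the learners. Let $\rho_*$ be the minimum of \eqref{eq:rho} over the permitted pairs $(m_1,m_2)$, with $K_k=n/m_k$.

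\begin{theorem}\label{thm:lower}
For each $\delta\in(0,1)$ there are $c>0$ and $n_0$ with the following property. For $n\ge n_0$ and any specification, put
\[
\theta_0=\frac{c\,\rho_*}{J^{20}(1+\bar\eps^2\log n)}.
\]
Then every black-box test satisfies
\[
\sup_{\text{instances in }H_0}\PP(\text{reject})+\sup_{\text{instances with }\theta=\theta_0}\PP(\text{accept})\ge1-\delta.
\]
This remains true if the instances are required to satisfy $1/3\le g\le3$.
\end{theorem}

With one size for each learner and $\bar\eps\le(\log n)^{-1/2}$, we have $\theta_0\asymp\rho$. Every term of \eqref{eq:rho} is then necessary up to a constant. Allowing all dyadic sizes gives $J=O(\log n)$, which costs a logarithmic factor. We have not optimized the power of $J$.

\section{Examples with polynomial rates}\label{sec:ex}

Let $0\le\gamma\le\beta$ and $\Delta=\beta-\gamma$. Say that a learner has \emph{rates} $(\beta,\gamma)$ if, at each size $m$, it satisfies the two bounds of Assumption~\ref{as:acc} with $b=O(m^{-\beta})$ and $\eps=O(m^{-\gamma})$, for an event of probability $1-O(1/m)$.

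\begin{corollary}\label{cor}
Assumptions~\ref{as:acc} and~\ref{as:rate} hold for suitable sizes with $K_km_k\le n$ in each of the following cases.
\begin{enumerate}
\item[(a)] Both learners have rates $(\beta,\gamma)$, and $\beta(4+3\Delta)>(1+\Delta)^2$.
\item[(b)] Only $\mathcal A_1$ is available, it has rates $(\beta,\gamma)$ with $\gamma>0$, and $\beta+\gamma>1$.
\end{enumerate}
In either case, if the last inequality is strictly reversed, then the following holds for some $r<1/2$. Every black-box test with uniform asymptotic level $\alpha$ has worst-case asymptotic power at most $\alpha$ against $\theta\ge n^{-r}$. Here the test may use all training sizes up to $n$, and the instances have $b(m)=m^{-\beta}$ and $\eps(m)=m^{-\gamma}$.
\end{corollary}

Table~\ref{tab} compares the conditions. Its middle row is obtained by inserting the error $b+\eps/\sqrt K$ of an average of fits into the earlier conditions, and optimizing over $Km\asymp n$.

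\begin{table}[ht]
\centering
\begin{tabular}{lccc}
\hline
 & Classifier only & Two learners & Two learners, $\gamma=0$\\
\hline
One fit (Hu--Lei; Chen--Lei) & $\gamma>1/2$ & $\gamma>1/4$ & not covered\\
Average of fits & $\gamma>1/2$ & $\beta+\gamma>1/2$ & $\beta>1/2$\\
Algorithm~\ref{alg} & $\beta+\gamma>1$, $\gamma>0$ & $\beta(4+3\Delta)>(1+\Delta)^2$ & $\beta>(\sqrt3-1)/2$\\
\hline
\end{tabular}
\caption{Rate conditions for validity together with power at the scale $n^{-1/2}$.}\label{tab}
\end{table}

Two simple learners illustrate a bias much smaller than the error.

\paragraph{One nearest neighbour.}
Suppose that $X$ has a density bounded below on $[0,1]^d$, and that $\mu_1,\mu_2$ are H\"older of order $s\le1$. The bias at $x$ is at most a constant times the $s$th moment of the distance to the nearest training point. So this inconsistent learner has rates $(s/d,0)$, and case (a) applies when $s/d>(\sqrt3-1)/2\approx0.366$. Minimax-rate estimators meet the product rate only when $s/d>1/2$. Analyses that exploit the structure of a smoother go further, down to $s/d>1/4$ \citep{MBKW}. Corollary~\ref{cor} shows that this further gain cannot follow from the bias and error rates alone.

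\paragraph{A last stochastic gradient iterate.}
Let $X$ take finitely many values, with fixed positive probabilities $p_x$. Start from $\hat\mu_1\equiv1/2$. At each training point, replace $\hat\mu_1(X)$ by $(1-\eta)\hat\mu_1(X)+\eta L$, where $\eta=m^{-a}$ and $0<a<1$. The bias at $x$ is at most $(1-\eta p_x)^m$. By Hoeffding's inequality, the error is $O(\sqrt{\eta\log m})$ outside an event of probability $O(m^{-2})$. Hence the learner has rates $(2,\gamma)$ for each $0<\gamma<a/2$, and case (b) applies. Averaging alone leaves an error of order $\sqrt{\eta m/n}$, which is much larger than $n^{-1/2}$.

\section{Discussion}

The product rate is the case $K_1=K_2=1$ of the rate \eqref{eq:rho}. When a learner can be refitted, its random error can be both averaged and partly located, and \eqref{eq:rho} records the combined gain. The best allocation is usually asymmetric: even for learners with the same rates, the proof of Corollary~\ref{cor} trains them at different sizes when $\beta>\gamma$.

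The results have limits. There is no gain in rate if bias and error have the same order. The bias bounds are assumptions, and some assumption is unavoidable in this problem \citep{SP,LCK}. The lower bound concerns worst-case learners, so a particular learner may allow more. Finally, the guarantees are asymptotic. We have not studied finite-sample performance or a data-driven choice of $K_1$ and $K_2$.

\appendix

\section{Auxiliary lemmas}

In the analysis of Algorithm~\ref{alg} we condition on the score. All bounds are uniform over scores satisfying Assumption~\ref{as:acc}. We also condition on the occurrence of $E_k$ in every training block. This event has probability tending to one, and the blocks remain independent given it.

A function of $x$ is identified with the vector of its values at $X_1,\dots,X_n$. Write
\[
e_k=\bar\mu_k-\mu_k=u_k+z_k,\qquad u_k=\E(\hat\mu_k|E_k)-\mu_k,
\]
so that $r_k=\xi_k-e_k$. The entries of $r_k$, $\xi_k$, $e_k$ and $d_{kj}$ lie in $[-1,1]$. Since $z_k$ is an average of $K_k$ independent centred fits,
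\begin{equation}\label{eq:norms}
\E|u_k|^2\le nb_k^2,\qquad \E|z_k|^2\le n\eps_k^2/K_k.
\end{equation}
We have $0\preceq\Pi\preceq I$ and $\Pi\preceq\sum_{k,j}\phi_{kj}\phi_{kj}\T$. Therefore
\begin{equation}\label{eq:lev}
{\rm tr}\,\Pi\le K_1+K_2,\qquad \max_i\Pi_{ii}\le K_1^{-1/2}+K_2^{-1/2}.
\end{equation}

\begin{lemma}\label{lem:weak}
Fix $k$, and let $\mathcal F$ be generated by $X_1,\dots,X_n$ and all fits of the other learner. There is a function $\omega_k$ of $X_1,\dots,X_n$ such that, for every $\mathcal F$-measurable $x\in\R^n$,
\[
\E\{(x\T Mz_k)^2|\mathcal F\}\le\omega_k^2|x|^2,\qquad \E\omega_k^2\le\frac{4n\eps_k^2}{K_k^2}+\frac1{\sqrt{K_k}}.
\]
\end{lemma}

\begin{proof}
Drop the index $k$. Let $d$ be the difference of two further independent fits, and put $\phi=d/\max(|d|,K^{3/4})$. Given $\mathcal F$, both $z$ and $d$ are centred and independent of $M$, and the covariance of $z$ is that of $d$ divided by $2K$. Hence
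\[
\E\{(x\T Mz)^2|\mathcal F\}=\frac1{2K}\E\{(x\T Md)^2|\mathcal F\}.
\]
Since $|x\T M\phi|\le|x|$,
\[
(x\T Md)^2\le(8n\eps^2+K^{3/2})(x\T M\phi)^2+(|d|^2-8n\eps^2)_+|x|^2.
\]
Apply Lemma~\ref{lem:ridge} given $\mathcal F$, with the directions of the other learner included in $B$. This proves the first claim with
\[
\omega^2=\frac{8n\eps^2+K^{3/2}}{2K^2}+\frac1{2K}\E\{(|d|^2-8n\eps^2)_+\,|\,X_1,\dots,X_n\}.
\]
Given the two fits, $|d|^2$ is a sum of $n$ iid variables in $[0,1]$. Its mean and variance are both at most $4n\eps^2$. The inequality $(y-a)_+\le y^2/(4a)$, applied to the centred sum with $a=4n\eps^2$, gives $\E(|d|^2-8n\eps^2)_+\le1/4$. The second claim follows.
\end{proof}

Let $\mathcal G$ be generated by $X_1,\dots,X_n$ and all the fits, and define
\[
W=\xi_1\circ\xi_2-\xi_1\circ Me_2-\xi_2\circ Me_1.
\]
Given $\mathcal G$, the entries $W_i$ are independent with means $\kappa(X_i)$.

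\begin{lemma}\label{lem:exp}
Under Assumptions~\ref{as:acc} and~\ref{as:rate}(a), the following hold.
\begin{enumerate}
\item[(i)] $\hat\theta=n^{-1}\sum_iW_i+O_P(\rho)+o_P(n^{-1/2})$.
\item[(ii)] $|W_i|\le w_i$ for $\mathcal G$-measurable $w_i$ with $\sum_iw_i^2\le9n$ and $\max_iw_i=o_P(\sqrt n)$.
\item[(iii)] If $b_1b_2=o(n^{-1/2})$, then $|\hat W-W|=o_P(\sqrt n)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Expanding $r_1\T Mr_2$ gives
\[
n\hat\theta=\sum_iW_i-\xi_1\T\Pi\xi_2+e_1\T Me_2.
\]
By \eqref{eq:lev}, $\E(\xi_k\T\Pi\xi_k|\mathcal G)\le K_1+K_2=o(\sqrt n)$. The Cauchy--Schwarz inequality then gives $\xi_1\T\Pi\xi_2=o_P(\sqrt n)$.

The remaining argument is symmetric in the two learners, so assume $K_1\ge K_2$. Write
\[
e_1\T Me_2=u_1\T Mu_2+u_1\T Mz_2+e_2\T Mz_1.
\]
The first term is at most $|u_1||u_2|$ in absolute value, and Lemma~\ref{lem:weak} applies to the other two. With \eqref{eq:norms}, this shows that $n^{-1}e_1\T Me_2$ is of stochastic order at most
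\[
b_1b_2+b_1\Big(\frac{\eps_2}{K_2}+\frac{K_2^{-1/4}}{\sqrt n}\Big)+\Big(b_2+\frac{\eps_2}{\sqrt{K_2}}\Big)\Big(\frac{\eps_1}{K_1}+\frac{K_1^{-1/4}}{\sqrt n}\Big).
\]
The terms containing $\sqrt n$ are $o(n^{-1/2})$ by Assumption~\ref{as:rate}(a). The others are $O(\rho)$, because $K_1+K_2\le2K_1$.

(ii) Take $w_i=1+|(Me_1)_i|+|(Me_2)_i|$. The bound on $\sum_iw_i^2$ follows from $|Me_k|\le|e_k|\le\sqrt n$. Also
\[
|(Me_k)_i|\le1+|(\Pi e_k)_i|\le1+\Pi_{ii}^{1/2}|e_k|,
\]
and $|e_k|=O_P(\sqrt n\,\eps_k)$. Now use \eqref{eq:lev} and Assumption~\ref{as:rate}(a).

(iii) Direct expansion gives
\[
\hat W-W=e_1\circ e_2-e_1\circ\Pi e_2-e_2\circ\Pi e_1-r_1\circ\Pi\xi_2-r_2\circ\Pi\xi_1.
\]
The last two vectors have norm $o_P(\sqrt n)$, since $|\Pi\xi_k|^2\le\xi_k\T\Pi\xi_k$. For $A\in\{I,\Pi\}$,
\[
|e_1\circ Ae_2|\le|z_2|+|z_1\circ Au_2|+|u_1||u_2|.
\]
Given the ranking covariates and $\Pi$, each entry of $z_1$ has second moment at most $1/K_1$. The three terms on the right are therefore
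\[
O_P\big(\sqrt n\,\eps_2/\sqrt{K_2}\big),\qquad O_P\big(\sqrt n\,b_2/\sqrt{K_1}\big),\qquad O_P(nb_1b_2).
\]
Each is $o_P(\sqrt n)$. The vector $e_2\circ\Pi e_1$ is treated in the same way.

Finally, consider Remark~\ref{rem:dc}. The first bound of Lemma~\ref{lem:weak} also holds with $\omega_k^2=\|\Sigma_k\|_{\rm op}/K_k$, because $|Mx|\le|x|$. Under the conditions of the remark, this is $O_P(1)$, while $|u_1|$ and $|e_2|$ are $o_P(\sqrt n)$. So (i) holds with $b_1b_2$ in place of $\rho$.
\end{proof}

The last auxiliary lemma is used for the lower bound.

\begin{lemma}\label{lem:wish}
Let $Q,Q'\ge1$ and $p=Q+Q'$. Let $\Gamma$ be the Gram matrix of $p$ iid $N(0,I_{2p})$ vectors. Let $C_{ij}=1$ if exactly one of $i,j$ is at most $Q$, and $C_{ij}=0$ otherwise. For $s\ge0$, the laws of $\Gamma$ and $\Gamma+sC$ are within total variation distance $s\sqrt{QQ'/p}$.
\end{lemma}

\begin{proof}
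We have $C=\sqrt{QQ'}(a_1a_2\T+a_2a_1\T)$ for orthonormal vectors $a_1,a_2\in\R^p$. The law of $\Gamma$ is invariant under orthogonal conjugation. So it suffices to shift the single entry $\Gamma_{12}=\Gamma_{21}$ by $s\sqrt{QQ'}$.

Condition on vectors $3,\dots,p$, on the projections of the first two vectors onto their span, and on the lengths $l_1,l_2$ of the two orthogonal parts. These parts lie in dimension $\nu=p+2$. All other entries of $\Gamma$ are now fixed, and $\Gamma_{12}$ equals a constant plus $l_1l_2V$. Here $V$ has density proportional to $(1-t^2)^{(\nu-3)/2}$ on $[-1,1]$. This density is unimodal, with maximum at most $\sqrt{\nu/(2\pi)}\le\sqrt p$.

Translating a unimodal density by $a$ moves it by at most $|a|$ times its maximum in total variation. The result follows from $\E(l_1l_2)^{-1}\le\E l_1^{-2}=1/p$.
\end{proof}

\section{Proofs of main results}

\begin{proof}[Proof of Lemma~\ref{lem:sep}]
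Part (a) follows from
\[
\kappa(x)=\mu_1(x)\{1-\mu_1(x)\}\{\E_{P_1}(h|X=x)-\E_{P_2}(h|X=x)\}.
\]
For (b), use $dP_1/dP_2=v/g$, $(1-\mu_1)/g=\mu_1$ and $\E_{P_2}(v|X)=1$ to obtain
\[
2\theta=\E_{P_1}\{(1-\mu_1)h\}-\E_{P_2}(\mu_1h)=\E_{P_2}\big[\mu_1(v-1)\{S(\hat v)-S(1)\}\big].
\]
The last integrand is nonnegative where $(\hat v-1)(v-1)>0$, and is at least $-|v-1|$ elsewhere.

Under $H_1$, the variable $\mu_1(v-1)$ has mean zero under $P_2$ and is not almost surely zero. Choose $t>0$ such that $A=\{\mu_1(v-1)>t\}$ has probability $p=P_2(A)>0$. Set $r_0=tp^2/16$ and $A'=A\cap\{\hat v>1\}$. Then $P_2(A')\ge p-r_0/t\ge p/2$.

For $(x,y)\in A'$ with $\hat v(x,y)=s$, we have
\[
S(s)-S(1)\ge P_2(A',\hat v<s)+\tfrac12P_2(A',\hat v=s).
\]
By symmetry, the integral of the right side over $A'$ is $P_2(A')^2/2$. Hence $2\theta\ge tp^2/8-r_0=r_0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ridge}]
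Put $A=\sum_{j\le K+1}\phi_j\phi_j\T$ and $M_+=(B+A)^{-1}$. The Sherman--Morrison formula gives
\[
M\phi_{K+1}=(1+\phi_{K+1}\T M\phi_{K+1})M_+\phi_{K+1},
\]
and the scalar factor lies in $[1,2]$. By exchangeability,
\[
\E(x\T M\phi_{K+1})^2\le\frac4{K+1}\,\E\,x\T M_+AM_+x.
\]
Since $A\preceq M_+^{-1}-I$, we have $M_+AM_+\preceq M_+-M_+^2\preceq I/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} and Proposition~\ref{pro:local}]
Put $V_n=n^{-1/2}\sum_i\{W_i-\kappa(X_i)\}$ and $s^2={\rm Var}(V_n|\mathcal G)\le9$. By Lemma~\ref{lem:exp}(i) and Chebyshev's inequality,
\begin{equation}\label{eq:lin}
\sqrt n(\hat\theta-\theta)=V_n+O_P(\|\kappa\|)+O_P(\sqrt n\rho)+o_P(1).
\end{equation}
Also $\hat\sigma\le3$ always, because $|\Pi r_k|\le|r_k|\le\sqrt n$. This proves Proposition~\ref{pro:local}(a).

Now assume the conditions of part (b). Lemma~\ref{lem:sep}(a) gives $\|\kappa\|\to0$, so the right side of \eqref{eq:lin} is $V_n+o_P(1)$. Given $\mathcal G$, the variable $|W|^2/n$ has mean $s^2+n^{-1}\sum_i\kappa(X_i)^2$. Its conditional variance is at most $n^{-2}\sum_iw_i^4=o_P(1)$. Lemma~\ref{lem:exp}(iii) therefore yields $\hat\sigma^2=s^2+o_P(1)$. With $s_+=\max(s,\sigma_0)$, we get
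\[
\hat T-\frac{\sqrt n\,\theta}{\hat\sigma_+}=\frac{V_n+(s_+^2-s^2)^{1/2}\zeta}{s_+}+o_P(1).
\]
Given $\mathcal G$, the fraction on the right is a sum of independent centred variables with total variance one. One summand is Gaussian, and the others are bounded by $2\max_iw_i/(\sigma_0\sqrt n)=o_P(1)$. The conditional Lindeberg theorem and bounded convergence give the $N(0,1)$ limit.

If $b_1,b_2\to0$, then $|e_k|=o_P(\sqrt n)$ by \eqref{eq:norms}. Hence $|W-\xi_1\circ\xi_2|=o_P(\sqrt n)$, and the law of large numbers gives the stated expression for $\hat\sigma^2$. This proves part (b).

Under $H_0$, part (b) applies with $\theta=0$, which is the first claim of Theorem~\ref{thm:main}. Under $H_1$, replacing $S$ by $\hat S$ changes $\theta$ by at most $\sup|\hat S-S|$. This is $o_P(1)$ by the Dvoretzky--Kiefer--Wolfowitz inequality. Lemma~\ref{lem:sep}(b) gives $\theta\ge r_0/2-o_P(1)$, and part (a) completes the proof.
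\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We construct a prior on null instances and a prior on alternatives. Identity \eqref{eq:dr} suggests how to make them look alike: a signal $\theta_0$ can be imitated by adding $\theta_0$ to every inner product between errors of the two learners. Hiding perturbations in many small cells is a standard device in this area \citep{SP,BKW}. Set
\[
\tau=\frac\delta{40J^2},\qquad t=\tau^4\rho_*,\qquad \lambda=\frac1{60\sqrt{1+\bar\eps^2\log n}},\qquad \theta_0=\lambda^2\tau^6t.
\]
This $\theta_0$ has the form stated in the theorem.

\medskip\noindent\emph{Step 1: levels.}
The levels of a learner are its permitted sizes, together with an extra level $0$. A size $m$ carries the numbers $b=b_k(m)$, $\eps=\eps_k(m)$ and $K=n/m$. Level $0$ carries $b=\eps=\bar\eps$ and $K=1$. For each level put
\[
\tilde b=b+\eps/K\le2\eps,\qquad Q=\lceil K/\tau\rceil\le2K/\tau.
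\]
Consider a level of the first learner and a level of the second, and mark the numbers of the second with primes. At least one of the following holds:
\[
\text{(I)}\quad\tilde b\tilde b'\ge\rho_*/2,\qquad\qquad\text{(II)}\quad\frac{\eps\eps'}{\sqrt{KK'(K+K')}}\ge\rho_*/2.
\]
For two permitted sizes, this follows from the definition of $\rho_*$. Formula \eqref{eq:rho} also gives $\rho_*\le3\bar\eps\tilde b\le6\bar\eps^2$ for every permitted size of either learner. Since $\tilde b=2\bar\eps$ at level $0$, any pair containing a level $0$ satisfies (I). Assign to each pair one type that it satisfies. Note also that $\theta_0\le1/32$.

\medskip\noindent\emph{Step 2: random error vectors.}
Form a Euclidean space $\mathcal H$ as an orthogonal sum, with one summand for each pair of levels. A vector of a given level has nonzero components only in the at most $J+1$ summands that involve this level.
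\begin{itemize}
\item A summand of type (I) is a plane. The two levels have fixed components of lengths $\tilde b$ and $\tilde b'$. Their inner product is $t$ under the null prior and $0$ under the alternative prior. This is possible because $t\le\tilde b\tilde b'$.
\item A summand of type (II) has dimension $D=2(Q+Q')$. Under both priors, the component of the first level is $\eps D^{-1/2}G\,\mathbf 1(|G|^2\le D/\tau)$, with a fresh $G\sim N(0,I_D)$ for each draw. The component of the second level is defined in the same way with $\eps'$.
\end{itemize}
For a given level, let $u$ be the sum of its fixed components and $z$ the sum of its random components. Let $B$ be an independent Bernoulli variable with mean $\tau/Q$. A \emph{draw} from this level is
\[
a=\lambda\tau^3\Big\{\Big(1-B\,\frac{Q\eps}{\tau K\tilde b}\Big)u+z\Big\}.
\]
We have $|u|\le\sqrt{J+1}\,\tilde b$, $|z|\le\sqrt{(J+1)/\tau}\,\eps$ and $\E a=\lambda\tau^3(b/\tilde b)u$. Since $5\sqrt{J+1}\le1/\tau$, it follows that
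\begin{equation}\label{eq:draw}
|a|\le\lambda\eps,\qquad|\E a|\le\lambda b.
\end{equation}

Take $Q$ independent draws from each level, and consider the Gram matrix of all of them. We claim that the two priors can be coupled so that, outside an event of probability at most $16J^2\tau$, the following holds.
\begin{quote}
$(\ast)$ Inner products between draws of the same learner agree under the two priors. Inner products between draws of different learners are larger by $\theta_0$ under the null prior.
\end{quote}
Use the same Bernoulli variables under both priors. They all vanish except with probability at most $2(J+1)\tau$.

In a summand of type (II), Chebyshev's inequality gives $\PP(|G|^2>D/\tau)\le8\tau^2/D$. So under each prior, truncation occurs in this summand with probability at most $\tau$. Apply Lemma~\ref{lem:wish} to the untruncated vectors, with $s=tD/(\eps\eps')$. Adding $t$ to all inner products between components of the two levels changes the law of their Gram matrix by at most
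\[
\frac{2t\sqrt{QQ'(Q+Q')}}{\eps\eps'}\le\frac{4t(2/\tau)^{3/2}}{\rho_*}\le\tau
\]
in total variation. Use a maximal coupling, independently in each such summand.

In a summand of type (I), the shift by $t$ is exact. Each pair of levels of different learners shares exactly one summand, and the total Gram matrix is the sum over summands. Rescaling by $\lambda\tau^3$ turns the shift $t$ into $\theta_0$. The total failure probability is at most $3(J+1)^2\tau+2(J+1)\tau\le16J^2\tau$, as claimed.

\medskip\noindent\emph{Step 3: the populations.}
Let $N$ be an integer, which will tend to infinity with $n$ fixed. Under $P$, let $X=(X',U)$ be uniform on $[-1,1]\times[0,1]$. Call $\lceil N|x'|\rceil$ the cell of $x$. Take iid standard Gaussian vectors $G_1,\dots,G_N$ in $\mathcal H$, independent of all draws, and put
\[
G(x)={\rm sign}(x')\,G_{\lceil N|x'|\rceil}.
\]
Let $\psi(s)$ be the number $1/2+s$ clipped to $[1/4,3/4]$. Take one draw $o_k$ from level $0$ of learner $k$, and define
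\[
\mu_k(x)=\psi(-\langle o_k,G(x)\rangle).
\]
Given $X=x$, let $L$ and $Y$ be binary with means $\mu_1(x)$ and $\mu_2(x)$ and covariance $\theta$. Here $\theta=0$ under the null prior and $\theta=\theta_0$ under the alternative prior. All four probabilities are positive, because $\theta_0\le1/32$.

By the symmetry in $x'$, we have $P(L=1)=1/2$. So $P$ is the equal mixture of $P_1=P(\cdot|L=1)$ and $P_2=P(\cdot|L=0)$, and $1/3\le g\le3$. The null prior is supported on $H_0$. In both populations, each cell has probability $1/N$, and $U$ is uniform and independent of $(X',Y)$.

Clipping has little effect. If $|a|\le4\lambda\bar\eps$, then $|a|^2\le1/(225\log n)$, and the Gaussian tail bound gives
\begin{equation}\label{eq:clip}
\E(|\langle a,G_1\rangle|-1/4)_+^2\le4|a|^2\exp\{-1/(32|a|^2)\}\le n^{-6}.
\end{equation}

\medskip\noindent\emph{Step 4: the learners.}
For learner $k$ and each permitted size $m$, generate a table $a_0,\dots,a_N$ of independent draws from that level. The table is part of the instance. Call an observation a \emph{key} if $U<1/m$, and put $q=(1-1/m)^m\le e^{-1}$.

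On an input with no key, set $a=a_0$. Otherwise, let $U$ belong to the first key in the input, and set
\[
j=\lfloor NmU\rfloor+1,\qquad a=\frac{a_j-qa_0}{1-q}.
\]
The learner returns the function $x\mapsto\psi(\langle a-o_k,G(x)\rangle)$. By \eqref{eq:draw}, we always have $|a|\le3\lambda\eps$ and $|a-o_k|\le4\lambda\bar\eps$. For iid input, the mean of $a$ given the table is $\bar a=N^{-1}\sum_{j=1}^Na_j$.

The space $\mathcal H$ has finite dimension, not depending on $N$. By the uniform law of large numbers, \eqref{eq:draw} and \eqref{eq:clip}, the following statements hold with probability tending to one as $N\to\infty$:
\begin{itemize}
\item $\|\langle w,G(\cdot)\rangle\|\le2|w|$ for all $w\in\mathcal H$;
\item $\|\psi(\langle w,G(\cdot)\rangle)-1/2-\langle w,G(\cdot)\rangle\|\le2n^{-3}$ whenever $|w|\le4\lambda\bar\eps$;
\item $|\bar a|\le2\lambda b$ for every table.
\end{itemize}
Since $\psi$ is 1-Lipschitz, every fit then has error at most $6\lambda\eps\le\eps$. The bias is at most $4\lambda b+4n^{-3}\le b$ for $n\ge3$, because $b\ge1/n$. So both priors produce valid instances with probability tending to one.

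\medskip\noindent\emph{Step 5: the information available to the test.}
Condition on the $U$-coordinates of the data, using the same values under both priors. At size $m$, the expected number of keys is at most $K$. By Markov's inequality, every table has fewer than $Q$ keys, except with probability at most $2J\tau$. In that case at most $Q$ entries of each table, including $a_0$, can be reached by any call. These entries are independent draws.

Reveal to the test the functions $\langle a_j-o_k,G(\cdot)\rangle$ for all reachable entries. They determine the result of every possible call, since
\[
\frac{a_j-qa_0}{1-q}-o_k=\frac{(a_j-o_k)-q(a_0-o_k)}{1-q}.
\]
Now condition on the reachable draws and on $o_1,o_2$, coupled so that $(\ast)$ holds. For cell $i$, let $F_i$ be the vector of revealed values $\langle a_j-o_k,G_i\rangle$, and put $A_{ki}=\langle o_k,G_i\rangle$. The vectors $(F_i,A_{1i},A_{2i})$ are iid, centred and Gaussian.

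The shift in $(\ast)$ cancels in every inner product that involves a difference $a_j-o_k$. So all covariances agree under the two priors, except that ${\rm Cov}(A_{1i},A_{2i})$ is larger by $\theta_0$ under the null prior. Consequently $F=(F_1,\dots,F_N)$ has the same law under both priors, and the three functions
\begin{equation}\label{eq:three}
\E(A_{1i}|F_i),\qquad\E(A_{2i}|F_i),\qquad\E(A_{1i}A_{2i}|F_i)+\theta
\end{equation}
are also the same.

The probabilities of $(L,Y)$ given $X$ are fixed linear combinations of $1$, $\mu_1$, $\mu_2$ and $\mu_1\mu_2+\theta$. Without clipping, their conditional expectations given $F$ would be determined by \eqref{eq:three}. By \eqref{eq:clip} and the Cauchy--Schwarz inequality, clipping changes these conditional expectations by $O(n^{-3})$ in mean. So, given $F$, the laws under the two priors of a single observation from either population have expected total variation distance $O(n^{-3})$.

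Given $F$, the cells remain independent. Hence, on the event that all observations lie in different cells, the conditional law of the data agrees with the product of these single-observation laws. The complementary event has probability at most $n^2/N$ under either law.

Collecting the errors, the laws under the two priors of the data and the revealed functions are within total variation distance
\[
16J^2\tau+2J\tau+O(n^{-2})+2n^2/N\le\delta/2+O(n^{-2})+2n^2/N,
\]
where the implied constant is absolute. The sum of the two prior-averaged error probabilities of any test is at least one minus this quantity. Take $n_0$ large, let $N\to\infty$, and use the conclusion of Step~4.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
(a) Write $m_k\asymp n^{t_k}$ and $K_k\asymp n^{1-t_k}$. By symmetry, take $t_1\ge t_2$. The three terms $b_1b_2$, $b_2\eps_1/K_1$ and $\eps_1\eps_2/\sqrt{K_1K_2(K_1+K_2)}$ of $\rho$ have orders $n^{-A}$, $n^{-B}$ and $n^{-C}$, where
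\[
A=\beta(t_1+t_2),\qquad B=1-(1-\gamma)t_1+\beta t_2,\qquad C=\tfrac32-(\tfrac12-\gamma)t_1-(1-\gamma)t_2.
\]
Put $r_*=\beta(4+3\Delta)/\{2(1+\Delta)^2\}$. The inequality in (a) says that $r_*>1/2$.

For sufficiency we may assume $\Delta\le1/2$. Otherwise lower $\beta$ to $\gamma+1/2$, which leaves $r_*\ge11/18$. Choose
\[
t_1=\frac1{1+\Delta},\qquad t_2=\frac{2+\Delta}{2(1+\Delta)^2}.
\]
Then $A=B=C=r_*$. Also $\eps_k/K_k=O(m_k^{-\beta})$, because $t_k\le1/(1+\Delta)$. Hence $\rho=O(n^{-r_*})$. Since $t_k\ge5/9$, we have $K_k=o(\sqrt n)$ and $1/m_k=o(1/K_k)$. If $\Delta>0$, both $K_k$ diverge. If $\Delta=0$, then $\gamma>1/4$ and both $\eps_k$ tend to zero. So both assumptions hold.

Now suppose $r_*<1/2$. Then $\gamma\le\beta<1/2$, because $\beta\ge\max(1/2,\Delta)$ would give $\beta(4+3\Delta)\ge1+2\Delta+3\Delta^2$. Define
\[
z=\frac\beta{1+\Delta},\qquad y=\frac\beta{2(1+\Delta)^2},\qquad x=1-y-z.
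\]
These weights are nonnegative, and $xA+yB+zC=r_*$ for all $t_1,t_2$. Hence $\min(A,B,C)\le r_*$, so $\rho\gtrsim n^{-r_*}$ for every choice of sizes.

Apply Theorem~\ref{thm:lower} to the dyadic sizes $m\le n$, with $b(m)=(2m)^{-\beta}$ and $\eps(m)=(2m)^{-\gamma}$. Extend each learner to all sizes by letting it use the longest initial segment of dyadic length. The extended learner has bias at most $m^{-\beta}$ and error at most $m^{-\gamma}$ at every size $m\le n$. For each fixed $\delta$ we obtain $\theta_0\gtrsim n^{-r_*}(\log n)^{-21}$. The claim follows for any $r\in(r_*,1/2)$, since $\delta$ is arbitrary.

(b) Use the constant second learner, with $b_2=\eps_2=1$, $m_2=1$ and $K_2=K_1$. Then
\[
\rho=O\big(n^{-\beta t_1}+n^{-1+(1-\gamma)t_1}\big).
\]
If $\gamma>0$ and $\beta+\gamma>1$, some $t_1\in(1/2,1)$ satisfies both $\beta t_1>1/2$ and $(1-\gamma)t_1<1/2$. This choice verifies both assumptions.

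If $\beta+\gamma<1$, apply Theorem~\ref{thm:lower} as above, with $b_2(m)=\eps_2(m)=1$. A test that never calls the second learner is a black-box test. We have
\[
\rho_*\gtrsim\min_{m\le n}\big(m^{-\beta}+m^{1-\gamma}/n\big)\gtrsim n^{-\beta/(1+\Delta)},
\]
and $\beta/(1+\Delta)<1/2$. The claim follows as in (a).
\end{proof}

\end{document}
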